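# How much intervention helps in reconstructing a directed acyclic graph under the variance constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peng, Shen and Pan introduced a variance constraint under which a Gaussian directed acyclic graph (DAG) on $p$ nodes is identifiable in the presence of $W$ intervention variables with unknown targets. Their error bound involves only the marginal law of the $p$ nodes, so it does not show what the interventions contribute. In this article, we determine that contribution. Suppose that the Gaussian intervention variables have known covariance, that $W\ge 2p$, and that at most $s\ge3$ of them act on each node. Suppose also that every edge has absolute weight at least $\beta$ and joins nodes whose normalized error variances differ by at least $\delta$, where $\beta$ and $\delta$ are small. For bounded in-degree and a bounded diagonal of the normalized precision matrix, the minimax sample size has order

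$$
\min\left\{\frac{\log p}{\beta^4},\ \frac{\log p}{\beta^2\delta^2}+\frac{s\log(1+\sqrt{W\log p}/s)}{\beta\delta}\right\}.
$$

The first term is the rate without intervention. Hence intervention at best replaces $\beta^{-4}$ by $\beta^{-2}$, and it gives no gain in order when the error variances are equal or when $W$ and $s$ are too large. For procedures that control false edges, we also give bounds at individual models, which match at high confidence under weak-signal and slack conditions. Finally, we extend these bounds to interventions of unknown covariance when no sparsity is assumed.

**MSC2020 subject classifications:** Primary 62H22; secondary 62C20.

**Keywords and phrases:** Causal relations, minimax lower bound, unknown intervention, variance constraint.

## 1. Introduction

A Gaussian directed acyclic graph (DAG) model represents causal relations by linear structural equations. Its edges can be oriented from observational data when the error variances are equal [15], but in general not otherwise. Peng, Shen and Pan [14] add intervention variables $X$ with unknown targets, and require the intervention and the error together to have a covariance matrix proportional to the identity. They prove identifiability under this variance constraint and bound the reconstruction error of a constrained maximum likelihood estimate. Their bound, like the observational bound of [20], depends only on the marginal law of the primary variables $Y$. The question of this article is how far it can be improved by observing $X$.

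In the literature, the observational problem is well understood. With equal variances, in-degree $q$, and fixed signal strength and conditioning, the optimal sample size has order $q\log(p/q)$ [6]. For edges of weight $\beta$, Daskalakis, Kandiros and Yao [4] show that order $\beta^{-4}\log p$ observations are necessary, and that $q$ times as many suffice when the precision matrix has bounded diagonal. For unknown interventions, Rothenhäusler et al. [17] obtain identifiability from uncorrelated shifts by joint diagonalization. Li, Shen and Pan [10] prove consistency assuming that every node has its own instrument. Lungu et al. [12] quantify the value of a known hard intervention for two nodes. To our knowledge, the optimal sample size under the variance constraint has not been determined.

In this article, we prove lower bounds and give an algorithm that attains them. The lower bounds come from one construction. Reversing an edge of small weight $\beta$ is, up to an error of order $\beta^2$, a rotation of two structural equations. The unknown intervention matrix can be rotated too. The only further evidence against the reversal is then a violation of the variance constraint, whose size is $\beta$ times the difference of the two error variances. This violation vanishes when the variances are equal, and it can be hidden among non-informative intervention variables. Unequal error variances, which obstruct observational reconstruction, are therefore what makes the interventions useful.

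Section 2 describes the model and two tests, and Section 3 assembles them into an algorithm. Section 4 states the lower and upper bounds. Section 5 gives examples, and Section 6 discusses what remains open. All proofs are in Appendix A.

## 2. Method

### 2.1. Intervention model and variance constraint

We observe $n$ independent copies of $(Y,X)\in\mathbb R^p\times\mathbb R^W$, where $p\ge2$ and

$$
Y=AY+BX+\epsilon,\qquad X\sim N(0,I),\qquad \epsilon\sim N(0,D). \tag{1}
$$

Here $X$ and $\epsilon$ are independent, $D=\mathrm{Diag}(\sigma_1^2,\dots,\sigma_p^2)$ is positive definite, and the edge set $E=\{k\to j:A_{jk}\ne0\}$ is acyclic. The variance constraint of [14] is

$$
BB^\top+D=\theta I\quad\text{for some unknown }\theta>0. \tag{2}
$$

Thus the rows $B_j$ of $B$ are orthogonal, and $\eta=(I-A)Y\sim N(0,\theta I)$. The strength of intervention at node $j$ is

$$
\rho_j=\|B_j\|/\sqrt\theta,\qquad\text{so that}\qquad \rho_j^2=1-\sigma_j^2/\theta .
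$$

For integers $q\ge1$ and $1\le s\le W$, let $\mathcal M(q,s)$ be the class of models (1)–(2) with in-degree at most $q$ and at most $s$ nonzero entries in each row of $B$.

Write $\mathrm{pa}_j$ for the parents of $j$ and $\mathrm{nd}_j$ for its non-descendants other than $j$. A set of nodes is *ancestral* if it contains the parents of its members. As in [10], an edge $k\to j$ is *unmediated* if it is the only directed path from $k$ to $j$.

A *candidate* is a pair $a=(j,S)$ with $j\notin S$ and $|S|\le q$. For candidates $a=(j,S)$ and $b$, define

$$
v_a=\mathrm{Var}(Y_j\mid Y_S),\qquad u_a=\frac{Y_j-\mathbb E(Y_j\mid Y_S)}{\sqrt{v_a}},\qquad \mu_a=\mathbb E(Xu_a),\qquad r_{ab}=\mathbb E(u_au_b).
$$

The true candidate $j^*=(j,\mathrm{pa}_j)$ has $v_{j^*}=\theta$, $u_{j^*}=\eta_j/\sqrt\theta$ and $\mu_{j^*}=B_j/\sqrt\theta$.

**Lemma 1.** *For every candidate $a$ and node $j$,*

$$
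\langle\mu_a,\mu_{j^*}\rangle=\rho_j^2\,r_{aj^*},\qquad \|\mu_a\|^2=\sum_l\rho_l^2r_{al^*}^2,\qquad \sum_l r_{al^*}^2=1 .
$$

The first identity says that each true residual is a canonical variate of $Y$ with respect to $X$. It is the counterpart in (1) of the diagonalization used in [17].

### 2.2. Two tests of a candidate

For $L>0$, define

$$
\psi(L)=s\log\left(1+\sqrt{WL}/s\right). \tag{3}
$$

Rates of this form arise in sparse detection and in the estimation of quadratic functionals [1, 3, 9, 11]. See also [7] for inner products of regression vectors.

Fix $\alpha\in(0,1)$ and split the data into three folds of size $m=\lfloor n/3\rfloor$. Put

$$
L=q\log p+\log(1/\alpha),\qquad \gamma=\sqrt{L/m},\qquad \omega=\{\psi(L)+L\}/m.
$$

In fold $i$, let $\mathbf X^{(i)}$ be the $m\times W$ matrix of interventions, and let $\hat u_a^{(i)}\in\mathbb R^m$ be the least squares residual of $Y_j$ on $Y_S$, without intercept. Define

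$$
\hat\mu_a^{(i)}=\frac{\mathbf X^{(i)\top}\hat u_a^{(i)}}{\sqrt m\,\|\hat u_a^{(i)}\|},\qquad
\hat v_a=\frac{\|\hat u_a^{(1)}\|^2}{m},\qquad
\hat r_{ab}=\frac{\langle\hat u_a^{(1)},\hat u_b^{(1)}\rangle}{\|\hat u_a^{(1)}\|\,\|\hat u_b^{(1)}\|},\qquad
\hat\theta=\min_j\hat v_{(j,\emptyset)} .
$$

To estimate $\langle\mu_a,\mu_b\rangle$, we first select a set $J=J_{ab}$ of intervention variables. If $s\ge\sqrt{WL}$, take $J=\{1,\dots,W\}$. Otherwise take

$$
J=\left\{l:\max\left(|\hat\mu^{(1)}_{al}|,|\hat\mu^{(1)}_{bl}|\right)>2t/\sqrt m\right\},\qquad t=2\sqrt{\psi(L)/s}.
$$

Let $x$ and $y$ be $\hat\mu_a^{(2)}$ and $\hat\mu_b^{(3)}$ with their coordinates outside $J$ set to zero, and put

$$
\hat Q_{ab}=\langle x,y\rangle,\qquad H_{ab}=\|x\|+\|y\|.
$$

Let $C_0$ and $C_1$ be the universal constants of Lemma 3 in the Appendix. A candidate $a$ is *accepted* if

$$
\hat v_a\le(1+3C_1\gamma)\hat\theta \tag{4}
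$$

and there exists $\lambda\in[0,1]$ such that

$$
|\hat Q_{ab}-\lambda\hat r_{ab}|\le C_1\{\gamma(\lambda+H_{ab})+\omega\}\quad\text{for every candidate }b. \tag{5}
$$

Test (4) is the residual variance test of [2, 4, 6]. Test (5) checks Lemma 1, and it is the only place where $X$ is used.

## 3. Computation

The algorithm reports only the relations that the tests force. This follows the idea of intersecting accepted parent sets in [16] and accepted orderings in [19].

**Algorithm 1: Reconstruction with control of false edges**

**Step 1.** If $n<C_0L$, return the empty graph. Otherwise find the accepted candidates.

**Step 2.** For each node $k$, start with $U_k=\emptyset$. While some $j\notin U_k\cup\{k\}$ has an accepted candidate $(j,S)$ with $S\subseteq U_k$, add $j$ to $U_k$.

**Step 3.** For each node $j$, put $V_j=\{k\ne j:j\notin U_k\}$ and

$$\bar v_j=\min\{\hat v_{(j,S)}:S\subseteq V_j,\ |S|\le q\}.$$

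**Step 4.** Let $\widehat{\mathrm{pa}}_j$ be the intersection of all $S\subseteq U_j$ with $|S|\le q$ and

$$
\hat v_{(j,S)}\le\bar v_j+2C_1\gamma^2\hat\theta, \tag{6}
$$

or the empty set if there is no such $S$. Return $\hat E=\{k\to j:k\in\widehat{\mathrm{pa}}_j\}$.

The inputs are $q$, $s$ and $\alpha$. Checking (5) amounts to intersecting intervals for $\lambda$. The total cost is $O\{p^{q+1}n(q^2+W)+p^{2q+2}(n+W)\}$, which is polynomial for fixed $q$.

## 4. Theory

This section first bounds the sample size needed at an individual model, and then derives the minimax rate. At an individual model, an estimator could simply guess the graph. To exclude this, call $\hat E$ *$\alpha$-honest* on a class if $P(\hat E\subseteq E)\ge1-\alpha$ for every model in the class. Estimators may be randomized.

The signal for selecting parents among non-descendants is

$$
d=\min\left\{v_{(j,S)}/\theta-1:\ 1\le j\le p,\ S\subseteq\mathrm{nd}_j,\ |S|\le q,\ S\not\supseteq\mathrm{pa}_j\right\},
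$$

with $d=\infty$ for the empty graph. The cost of orienting an unmediated edge $k\to j$ is

$$
N_{jk}(L)=\min\left\{\frac{L}{A_{jk}^4},\ \frac{L}{A_{jk}^2(\rho_j-\rho_k)^2}+\frac{\psi(L)}{|A_{jk}|\,|\rho_j^2-\rho_k^2|}\right\}, \tag{7}
$$

where division by zero gives $\infty$. Define

$$
N(L)=\max\left\{L,\ L/d,\ \max_{k\to j\text{ unmediated}}N_{jk}(L)\right\}. \tag{8}
$$

The lower bound concerns a model $P^0\in\mathcal M(q,s)$, with edge set $E^0$, that satisfies two assumptions.

**Assumption A** (Non-negligible errors)**.** For some $\nu\in(0,1)$, $\sigma_j^2\ge\nu\theta$ for all $j$.

**Assumption B** (Slack)**.** (i) The in-degree is at most $q/2$. (ii) Either $s=W\ge2p$, or $B$ has at most $s/3$ nonzero entries per row and at least $W/2$ zero columns.

Assumption B leaves room in the class for an edge to be reversed. Zero columns of $B$ are the non-informative intervention variables of [14].

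**Theorem 1** (Lower bound at each model)**.** *Under Assumptions A and B, there is $c>0$, depending only on $\nu$, with the following property. If $0<L\le n\le cN(L)$, then every estimator that is $1/2$-honest on $\mathcal M(q,s)$ satisfies*

$$P^0(\hat E\ne E^0)\ge e^{-L}/8.$$

The matching upper bound needs neither assumption, and it needs no eigenvalue condition.

**Theorem 2** (Upper bound at each model)**.** *Algorithm 1 is $\alpha$-honest on $\mathcal M(q,s)$ for every $n$. There is a universal constant $C$ such that, with $L=q\log p+\log(1/\alpha)$, every model in $\mathcal M(q,s)$ with $n\ge CN(L)$ satisfies $P(\hat E=E)\ge1-\alpha$.*

Note that $N(L)\le N(cL)\le cN(L)$ for $c\ge1$. For $\alpha\le\min(p^{-q},1/32)$, apply Theorem 1 with $L=\frac13\log(1/\alpha)$. Under Assumptions A and B, the two theorems then show that honest reconstruction with error probability $\alpha$ takes a sample of order exactly $N(\log(1/\alpha))$. This holds whenever the signal is weak enough that $N(L)/L$ exceeds a constant depending on $\nu$.

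The next theorem applies to all estimators, honest or not. Let $\Omega$ be the precision matrix of $Y$, so that $\theta\Omega_{kk}=1+\sum_jA_{jk}^2$. Let $\mathcal M(q,s;\beta,\delta,\kappa)$ consist of the models in $\mathcal M(q,s)$ with $\max_k\theta\Omega_{kk}\le\kappa$ and

$$
|A_{jk}|\ge\beta,\qquad |\sigma_j^2-\sigma_k^2|\ge\delta\theta\qquad\text{for every edge }k\to j.
$$

**Theorem 3** (Minimax sample size)**.** *There are universal constants $\beta_0,c,C>0$ such that the following holds. Let $W\ge2p$, $3\le s\le W$, $\kappa\ge2$, $0<\beta\le\beta_0$ and $0\le\delta\le1/8$, and put*

$$
n^*=\min\left\{\frac{\log p}{\beta^4},\ \frac{\log p}{\beta^2\delta^2}+\frac{\psi(\log p)}{\beta\delta}\right\}.
$$

*(i) If $n\le cn^*$, every estimator has $P(\hat E\ne E)\ge1/2-p^{-1/4}$ for some model in $\mathcal M(q,s;\beta,\delta,\kappa)$.*

*(ii) If $n\ge Cq\kappa n^*$, Algorithm 1 with $\alpha=1/p$ has $P(\hat E\ne E)\le1/p$ throughout this class.*

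The models used for (i) share their skeleton and their value of $\theta$. Their joint covariance matrices have eigenvalues bounded away from zero and infinity. So (i) also holds under the boundedness assumptions of [14], with the number of edges known.

Theorem 3 of [14] bounds the error by $\exp\{-c_2nC_{\min}+2\log(p(p-1)+1)+3\}$, where $C_{\min}$ is a Hellinger separation between marginal laws of $Y$. Reversing an isolated edge of weight $\beta$ changes the law of $Y$ by a Kullback–Leibler divergence of $\beta^4/2$. On the class above, that bound therefore requires $n\gtrsim\beta^{-4}\log p$. For fixed $q$ and $\kappa$, Theorem 3 shows that this order can be improved if and only if

$$
\delta\gg\beta\qquad\text{and}\qquad\psi(\log p)\ll\delta\beta^{-3}\log p .
$$

Finally, we consider the normalization $\mathrm{Var}(X)=I$. It has no effect on identifiability, but it does affect the sample size. For $P\in\mathcal M(q,W)$ and an invertible matrix $G$, let $P_G$ be the law of $(Y,GX)$. These laws form the class $\mathcal M^u(q)$, in which $\Sigma_X=\mathrm{Var}(X)$ is unknown and $B\Sigma_XB^\top+D=\theta I$. Define $N^u(L)$ by (8) with $s=W$, after adding $W$ to the second entry of the minimum in (7).

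**Theorem 4** (Unknown covariance of the interventions)**.**

*(i) Let $n\le W-p$. For every estimator $\hat E$ there is a randomized estimator $\tilde E$, based on $Y$ alone, such that*

$$P(\tilde E\in\mathcal E)\le\sup_GP_G(\hat E\in\mathcal E)$$

*for every $P\in\mathcal M(q,W)$ and every collection $\mathcal E$ of edge sets.*

*(ii) Let $W\ge2p$, and let $P^0\in\mathcal M(q,W)$ satisfy Assumptions A and B(i). There is $c=c(\nu)>0$ such that, if $0<L\le n\le cN^u(L)$, every estimator that is $1/2$-honest on $\mathcal M^u(q)$ has $\sup_GP^0_G(\hat E\ne E^0)\ge e^{-L}/8$.*

*(iii) A modification of Algorithm 1 satisfies Theorem 2 with $\mathcal M^u(q)$ and $N^u$ in place of $\mathcal M(q,s)$ and $N$.*

A related effect of an unknown design covariance is known for signal-to-noise estimation [18]. The Alzheimer's disease analysis in [14] has $p=43$, $W=1031$ and $n\le187$, so it lies in the range of (i). In that range, any uniform gain from $X$ must come from further restrictions, such as sparsity of $B$ or information about $\Sigma_X$.

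## 5. Examples

The first two examples use the hub graph from the simulations of [14], with edges $1\to j$ for all $j\ge2$. Every edge has weight $\beta\in(0,1]$. We take $\theta=1$, $q=2$, $s=3$, $W=2p$ and $L\ge\log p$. Then $\beta^2/3\le d\le\beta^2$ and $\psi(L)=O(L)$. Both examples satisfy Assumptions A and B.

**Example 1** (Intervention on one node)**.** Let $B_{11}=1/\sqrt2$ be the only nonzero entry of $B$. Then $N(L)\asymp L/\beta^2$, whereas $N(L)\asymp L/\beta^4$ when $B=0$. One informative intervention variable thus saves a factor of order $\beta^{-2}$. Theorem 2 applies even though $\Omega_{11}=1+(p-1)\beta^2$ may be unbounded.

**Example 2** (Equal intervention on every node)**.** Let $B=(I/\sqrt2,\ 0)$. All $\rho_j$ are equal, so $N(L)\asymp L/\beta^4$ and the gain of Example 1 disappears. Every node has an instrument, but an honest estimator cannot rule out a reversed model in which two nodes share their intervention variables. The instrument assumption of [10] excludes such models in advance.

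**Example 3** (No sparsity of $B$)**.** In Theorem 3, take $s=W$ and $\delta\ge\beta$. There are three regimes.

| Number of intervention variables | Order of $n^*$ |
|---|---|
| $W\le(\beta\delta)^{-2}\log p$ | $(\beta\delta)^{-2}\log p$ |
| $(\beta\delta)^{-2}\log p\le W\le\delta^2\beta^{-6}\log p$ | $(\beta\delta)^{-1}\sqrt{W\log p}$ |
| $W\ge\delta^2\beta^{-6}\log p$ | $\beta^{-4}\log p$ |

## 6. Discussion

The variance constraint contains two sources of information. Its diagonal equalizes the total variances and gives the first entry of (7). Its off-diagonal part makes the rows of $B$ orthogonal and gives the second. Under the assumptions of Theorem 1, combining them gains at most a constant factor over the better entry.

Several questions remain. The bounds of Theorem 3 differ by a factor of order $q\kappa$, and the lower bounds do not cover nonzero interventions with $s\le2$. The proof of Theorem 4(i) uses ill-conditioned covariance matrices, so the rate for an unknown but well-conditioned $\Sigma_X$ is not determined here. We also do not know whether the constrained likelihood estimate of [14] attains $n^*$; our comparison is with its published error bound.

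## Appendix A: Technical details

### A.1. Reversal of an unmediated edge

In this subsection, constants depend only on $\nu$. Let $P^0$, with parameters $(A,B,D)$, satisfy Assumptions A and B(ii). Rescale $Y$ so that $\theta=1$. If $s=W\ge2p$, rotate $X$ so that $W-p$ columns of $B$ vanish; the class $\mathcal M(q,W)$ is invariant under rotation. In either case, $B$ has $W_0\ge W/2$ zero columns.

**Second moments of likelihood ratios.** Each alternative has the form

$$I-A'=M(I-A),\qquad D'=I-B'B'^\top,$$

where $B'$ has orthogonal rows of norm less than one. The covariance matrices of $((I-A)Y,X)$ under $P^0$ and under the alternative are

$$
\Pi_0=\begin{pmatrix}I&B\\B^\top&I\end{pmatrix},\qquad
\Pi=\begin{pmatrix}M^{-1}M^{-\top}&M^{-1}B'\\B'^\top M^{-\top}&I\end{pmatrix}.
$$

Put $\Delta=\Pi_0^{-1/2}(\Pi-\Pi_0)\Pi_0^{-1/2}$. The smallest eigenvalue of $\Pi_0$ is $1-\max_j\rho_j\ge\nu/2$, so $\|\Delta\|_F\le C\|\Pi-\Pi_0\|_F$.

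Let $\ell$ be the likelihood ratio of the $n$ observations with respect to $P^0$. For two alternatives with operator norms $\|\Delta_1\|,\|\Delta_2\|\le1/2$, Gaussian integration gives

$$
\mathbb E^0(\ell_1\ell_2)=\det(I-\Delta_1\Delta_2)^{-n/2},\qquad\text{and hence}\qquad \mathbb E^0\ell_1^2\le\exp(n\|\Delta_1\|_F^2). \tag{9}
$$

**The reversed graph.** Let $k\to j$ be unmediated, and write

$$\beta=A_{jk},\qquad g=|\rho_j-\rho_k|,\qquad h=|\rho_j^2-\rho_k^2|.$$

Let $M$ and $R$ equal the identity except on the ordered coordinates $(k,j)$, where

$$
M=\begin{pmatrix}1-\beta^2&-\beta\\ \beta&1\end{pmatrix},\qquad
R=\frac1{\sqrt{1+\beta^2}}\begin{pmatrix}1&-\beta\\ \beta&1\end{pmatrix},\qquad
M^{-1}R=\frac1{\sqrt{1+\beta^2}}\begin{pmatrix}1+\beta^2&0\\-\beta^3&1\end{pmatrix}.
$$

Since $R$ is orthogonal, for $|\beta|\le1$ we have

$$
\|M^{-1}R-I\|_F+\|M^{-1}M^{-\top}-I\|_F\le C\beta^2. \tag{10}
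$$

The matrix $A'=I-M(I-A)$ has zero diagonal, $A'_{jk}=0$ and $A'_{kj}=\beta$. All other parents of $j$ and $k$ in the new graph lie in $(\mathrm{pa}_j\cup\mathrm{pa}_k)\setminus\{k\}$, and no other row changes. The maximal in-degree therefore at most doubles.

Because the edge is unmediated, the ancestors of $j$ other than $k$ form an ancestral set. Hence some topological order places $j$ immediately after $k$. Exchanging the two gives a topological order for $A'$, so $A'$ is acyclic.

**Two repairs of the variance constraint.** The rows of $\tilde B=RB$ have squared norms at most $1-\nu$. They are orthogonal except for

$$
\tau=\langle\tilde B_k,\tilde B_j\rangle=\frac{\beta(\rho_k^2-\rho_j^2)}{1+\beta^2},\qquad|\tau|\le|\beta|h .
$$

*Repair (a).* Subtract from the shorter of these two rows its projection on the longer one, doing nothing if $\tau=0$. The squared norms of the two rows sum to $\rho_j^2+\rho_k^2$, so the longer has norm at least $(\rho_j+\rho_k)/2$. The resulting $B'$ has orthogonal rows, and

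$$
\|B'-\tilde B\|_F\le2|\beta|g. \tag{11}
$$

*Repair (b).* Put $s_0=\lceil s/3\rceil\le W_0$. Draw $w$ uniformly from the unit vectors that are supported on the zero columns of $B$ and have $s_0$ entries equal to $\pm s_0^{-1/2}$. This is the usual prior of sparse detection [1, 9]. With $\mathbf e_i$ the coordinate vectors, set

$$
B'=\tilde B+\sqrt{|\tau|}\,fw^\top,\qquad f=\mathbf e_k-\mathrm{sgn}(\tau)\mathbf e_j .
$$

The rows of $B'$ are orthogonal. Their squared norms are at most $1-\nu+|\beta|$, which is less than one for small $\beta$.

Both repairs satisfy (2) exactly. They also leave at most $s$ nonzero entries per row, because either $s=W$ or each row has at most $2\lfloor s/3\rfloor+\lceil s/3\rceil\le s$ of them.

**Lemma 2.** *There are $\beta_0,c>0$ such that the following holds. If $|\beta|\le\beta_0$ and $n\le cN_{jk}(L)$, then one of the repairs has a likelihood ratio $\bar\ell$, averaged over $w$ in case (b), with $\mathbb E^0\bar\ell^2\le2e^L$.*

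*Proof.* By (7), $n\beta^4\le cL$, and either $n\beta^2g^2\le2cL$ or $n|\beta|h\le2c\psi(L)$.

In the first case use repair (a). By (10) and (11), $\|\Delta\|_F\le C(\beta^2+|\beta|g)$, which is at most $1/2$ for small $\beta_0$. Then (9) gives $\mathbb E^0\ell^2\le\exp(CcL)\le e^L$ for small $c$.

In the second case use repair (b). Place the $W_0$ non-informative coordinates last, so that $\Pi_0=\mathrm{Diag}(\Pi_{01},I)$. Then

$$
\Delta_w=\begin{pmatrix}\Delta_0&zw^\top\\wz^\top&0\end{pmatrix},\qquad
z=\sqrt{|\tau|}\,\Pi_{01}^{-1/2}\begin{pmatrix}M^{-1}f\\0\end{pmatrix}.
$$

Neither $\Delta_0$ nor $z$ depends on $w$. Moreover, $\|\Delta_0\|_F\le C\beta^2$ by (10), and $\|z\|^2\le C|\beta|h$.

Let $w'$ be an independent copy of $w$, and put $\xi=\langle w,w'\rangle$. Taking a Schur complement gives

$$
\det(I-\Delta_w\Delta_{w'})=(1-\xi\|z\|^2)\det\left(I-\Delta_0^2-\xi zz^\top-\frac{\xi\,\Delta_0zz^\top\Delta_0}{1-\xi\|z\|^2}\right).
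$$

For a symmetric $\Lambda$ with $\|\Lambda\|\le1/2$, the quantity $-\log\det(I-\Lambda)$ is at most twice the nuclear norm of $\Lambda$. For small $\beta_0$ and $c$, (9) therefore yields

$$
\mathbb E^0(\ell_w\ell_{w'})\le\exp\left(Cn\beta^4+Cn|\beta|h|\xi|\right)\le\exp\left(L/2+\zeta s_0|\xi|\right),\qquad \zeta=\tfrac12\log\left(1+\sqrt{WL}/s\right).
$$

Given the size $O$ of the overlap of the two supports, $s_0\xi$ is a sum of $O$ independent signs. The variable $O$ is hypergeometric. By [8, Theorem 4], the mean of a continuous convex function of $O$ is at most its mean under $\mathrm{Bin}(s_0,s_0/W_0)$. Thus

$$
\mathbb E\,e^{\zeta s_0|\xi|}\le2\,\mathbb E(\cosh\zeta)^O\le2\exp\left\{\frac{s_0^2}{W_0}(\cosh\zeta-1)\right\}.
$$

Convexity and the inequality $\cosh\log(1+u)-1\le u^2/2$ for $u\ge0$ give $\cosh\zeta-1\le WL/(4s^2)$. Since $s_0^2/W_0\le2s^2/W$, the last display is at most $2e^{L/2}$. Averaging over $(w,w')$ proves the lemma. □

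### A.2. Concentration of the statistics

In this subsection, constants are universal.

**Lemma 3.** *There are constants $C_0,C_1\ge1$ such that the following holds for every model in $\mathcal M(q,s)$. If $n\ge C_0L$, then $C_1\gamma\le1/10$, and with probability at least $1-\alpha$ all candidates $a,b$ satisfy:*

*(i) $|\hat v_a/v_a-1|\le C_1\gamma$ and $|\hat r_{ab}-r_{ab}|\le C_1\gamma$;*

*(ii) $\hat v_a-\hat v_{j^*}\ge(v_a-\theta)/2-C_1\gamma^2\theta$ if $a=(j,S)$ with $S\subseteq\mathrm{nd}_j$;*

*(iii) $\gamma H_{ab}\le C_1\{\gamma(\|\mu_a\|+\|\mu_b\|)+\omega\}$;*

*(iv) $|\hat Q_{ab}-\langle\mu_a,\mu_b\rangle|\le C_1(\gamma H_{ab}+\omega)$ if at least one of $\mu_a,\mu_b$ has at most $s$ nonzero entries.*

*Proof.* Fix $(a,b)$. We use fewer than 100 deviation bounds, with constants chosen so that each fails with probability at most $e^{-20L}$. There are at most $p^{2q+2}\le p^{4q}$ pairs, and $100p^{4q}e^{-20L}\le\alpha$. A union bound then covers all pairs. Note that $q\le2L$, and that $\gamma$ is as small as needed when $C_0$ is large.

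*Parts (i) and (ii).* The singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ [5]. Apply this to the span of the at most $2q+2$ variables $Y_l$ occurring in $a$ and $b$. In each fold, all $f,f'$ in this span satisfy

$$
|\langle f,f'\rangle_m-\mathbb Eff'|\le C\gamma\|f\|_2\|f'\|_2. \tag{12}
$$

Here $\langle\cdot,\cdot\rangle_m$ is the empirical inner product and $\|\cdot\|_2$ is the population norm.

Since $u_a$ is uncorrelated with $Y_S$, (12) shows that its empirical projection on the span of $Y_S$ has empirical norm at most $C\gamma$. The vector $\hat u_a/\sqrt{v_a}$ is $u_a$ minus this projection. Applying (12) to $u_a$ and $u_b$ now proves (i), and the same bounds hold in each fold.

For (ii), take $b=j^*$ and $\theta=1$. The fitted residual for $a$ is $\eta_j+f$, with $f$ in the span of $Y_{S\cup\mathrm{pa}_j}$. Every element of this span is uncorrelated with $\eta_j$, so $\|f\|_2^2\ge v_a-1$. Also $\langle\eta_j,\eta_j\rangle_m\ge\hat v_{j^*}$. By (12),

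$$
\hat v_a\ge\hat v_{j^*}-2C\gamma\|f\|_2+\tfrac34\|f\|_2^2\ge\hat v_{j^*}+\tfrac12\|f\|_2^2-4C^2\gamma^2 .
$$

*A Gaussian representation.* Write $X=\mu_au_a+\Gamma Y_S+X^\perp$, where $X^\perp$ is independent of $(Y_j,Y_S)$ and has covariance $\Xi\preceq I$. Conditioning on the observations of $(Y_j,Y_S)$ in a fold gives

$$
\hat\mu_a=\chi\mu_a+Z/\sqrt m,\qquad Z\sim N(0,\Xi),\qquad \chi=\|\hat u_a\|/\sqrt{mv_a}.
$$

We have $|\chi-1|\le C\gamma$ and $\|\mu_a\|\le1$. A 1-Lipschitz function of $Z$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. Hence, for a unit vector $w$ and an index set $T$ independent of the fold,

$$
|\langle\hat\mu_a-\mu_a,w\rangle|\le C\gamma,\qquad\|(\hat\mu_a-\mu_a)_T\|\le\sqrt{|T|/m}+C\gamma. \tag{13}
$$

Since $\mathbb E(|Z_l|-t)_+^2\le e^{-t^2/2}$, we also have

$$
\mathrm{dist}\left(\sqrt m\,\hat\mu_a,[-t,t]^W\right)\le\sqrt m\,\|\mu_a\|+\sqrt W e^{-t^2/4}+C\sqrt L. \tag{14}
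$$

*Part (iii).* Suppose first that $s<\sqrt{WL}$. Then $t\ge1$, $s\le2\psi(L)$ and $\sqrt We^{-t^2/4}\le s/\sqrt L$. Each $l\in J$ contributes at least one to the squared distance in (14), in fold 1, for $a$ or for $b$. Therefore

$$
\sqrt{L|J|}/m\le\gamma(\|\mu_a\|+\|\mu_b\|)+C\omega. \tag{15}
$$

If $s\ge\sqrt{WL}$, then $\sqrt{WL}\le2\psi(L)$ and (15) holds again. By (13) in folds 2 and 3,

$$H_{ab}\le\|\mu_a\|+\|\mu_b\|+2\sqrt{|J|/m}+C\gamma.$$

Multiplying by $\gamma$ and using (15) and $\gamma^2\le\omega$ proves (iii).

*Part (iv).* Let $\mu_{aJ}$ denote the restriction of $\mu_a$ to $J$. Then

$$
\hat Q_{ab}-\langle\mu_{aJ},\mu_{bJ}\rangle=\langle x-\mu_{aJ},y\rangle+\langle\mu_{aJ},y-\mu_{bJ}\rangle .
$$

By independence of the folds and (13), this is at most $C\gamma(\|y\|+\|\mu_{aJ}\|)$ in absolute value. Applying (13) in the direction of $\mu_{aJ}$ gives $\|\mu_{aJ}\|\le\|x\|+C\gamma$. So the error on $J$ is at most $C(\gamma H_{ab}+\omega)$.

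It remains to bound the contribution from outside $J$ when $s<\sqrt{WL}$. Let $T$ be the support of the sparse vector. The definition of $J$ and (13) in fold 1 show that $\mu_a$ and $\mu_b$, restricted to $T\setminus J$, both have norm at most

$$(2t+1)\sqrt{s/m}+C\gamma\le C\sqrt\omega.$$

By the Cauchy–Schwarz inequality, the omitted contribution is at most $C\omega$. □

### A.3. Technical proofs

*Proof of Lemma 1.* The variables $u_{l^*}$ form an orthonormal basis of the span of $Y$. Thus $u_a=\sum_lr_{al^*}u_{l^*}$ and $\mu_a=\sum_lr_{al^*}\mu_{l^*}$. By (2), the vectors $\mu_{l^*}$ are orthogonal with norms $\rho_l$. All three identities follow. □

*Proof of Theorem 1.* Take $\theta=1$. We construct a mixture of models in $\mathcal M(q,s)$, each lacking an edge of $E^0$, whose likelihood ratio satisfies $\mathbb E^0\bar\ell^2\le2e^L$. Since $n\ge L$ and we may take $c<1$, there are two cases.

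Suppose that $n\le cN_{jk}(L)$ for an unmediated edge. Then $A_{jk}^4\le c$, so Lemma 2 applies for small $c$. By Assumption B, its alternatives belong to $\mathcal M(q,s)$.

Otherwise $n\le cL/d$, and so $d\le c$. Let $(j,S)$ attain $d$. Replace row $j$ of $A$ by the population regression coefficients of $Y_j$ on $Y_S$, and keep $B$ and $D$. The new graph is acyclic because $S\subseteq\mathrm{nd}_j$, and it lacks an edge of $E^0$. The regression residual is $\eta_j+\phi^\top\eta$, where $\phi_j=0$ and $\|\phi\|^2=d$. Thus $M=I+\mathbf e_j\phi^\top$ and $M^{-1}=I-\mathbf e_j\phi^\top$, which gives $\|\Delta\|_F\le C\sqrt d$. By (9), $\mathbb E^0\ell^2\le e^{Cnd}\le e^L$ for small $c$.

In both cases, honesty gives $\hat E\ne E^0$ with probability at least $1/2$ under the mixture. By the Cauchy–Schwarz inequality,

$$
\tfrac14\le\left\{\mathbb E^0\,\bar\ell\,I(\hat E\ne E^0)\right\}^2\le2e^L\,P^0(\hat E\ne E^0).\qquad\square
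$$

*Proof of Theorem 2.* The empty graph has no false edges, so assume $n\ge C_0L$. The algorithm is invariant under a common rescaling of $Y$, so take $\theta=1$. We work on the event of Lemma 3. Since $\min_jv_{(j,\emptyset)}=1$, we have $|\hat\theta-1|\le C_1\gamma\le1/10$.

*Honesty.* By Lemma 3(i), each true candidate $j^*$ satisfies (4). By Lemma 1 and Lemma 3(i) and (iv), it satisfies (5) with $\lambda=\rho_j^2$. Since $\mathrm{nd}_k$ is ancestral, it follows that $U_k\supseteq\mathrm{nd}_k$ for every $k$. Consequently $\mathrm{pa}_j\subseteq U_j$, and $V_j$ contains only ancestors of $j$. By Lemma 3(ii), $S=\mathrm{pa}_j$ satisfies (6). Hence $\widehat{\mathrm{pa}}_j\subseteq\mathrm{pa}_j$.

*Recovery of the order.* Now suppose that $m\ge K^2N(L)$, where $K>6C_1$ is a large universal constant. The constants $C$ below do not depend on $K$. We claim that if $U$ is ancestral, $j\notin U$, and $a=(j,S)$ is accepted with $S\subseteq U$, then $\mathrm{pa}_j\subseteq U$.

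Suppose not, and let $k$ be the last parent of $j$ outside $U$ in a topological order. No descendant of $k$ lies in $U$. A second directed path from $k$ to $j$ would therefore pass through a later parent outside $U$. So $k\to j$ is unmediated.

The variables $Y_S$ involve only the $\eta_l$ with $l\in U$. Thus $\sqrt{v_a}\,u_a$ has coefficient $1$ on $\eta_j$ and coefficient $A_{jk}$ on $\eta_k$. Write $\beta=|A_{jk}|$. By (4) and Lemma 3(i),

$$
r_{aj^*}=v_a^{-1/2},\qquad|r_{ak^*}|=\beta v_a^{-1/2},\qquad\beta^2\le v_a-1\le6C_1\gamma\le1. \tag{16}
$$

If the first entry attained the minimum in (7), we would have $\beta^2\ge K\gamma$, contrary to (16). So the second entry attains it. With $g=|\rho_j-\rho_k|$ and $h=|\rho_j^2-\rho_k^2|$, this gives

$$
\beta g\ge K\gamma,\qquad\beta h\ge K^2\psi(L)/m. \tag{17}
$$

Put $\bar\rho=\max(\rho_j,\rho_k)$. Then $\gamma\le g\le\bar\rho$ and $h\ge g\bar\rho$. By (17),

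$$
\Theta:=\gamma\bar\rho+\omega=\gamma\bar\rho+\gamma^2+\psi(L)/m\le3\beta h/K. \tag{18}
$$

Also $K^2\gamma^2\le\beta^2g^2\le6C_1\gamma\bar\rho^2$, which implies $6C_1\gamma\le\bar\rho^2$. Lemma 1 and (16) now yield

$$\|\mu_a\|^2\le\rho_j^2+1-1/v_a\le2\bar\rho^2.$$

By Lemma 3(iii), $\gamma H_{al^*}\le C\Theta$ for $l\in\{j,k\}$.

Let $\lambda$ satisfy (5) for $a$. Each $\mu_{l^*}$ has at most $s$ nonzero entries, so Lemma 3(iv) applies with $b=l^*$. Together with (5), Lemma 1 and Lemma 3(i), it gives

$$
|r_{al^*}|\,|\rho_l^2-\lambda|\le2C_1\gamma\lambda+C\Theta,\qquad l\in\{j,k\}.
$$

Take $l=j$. We have $r_{aj^*}\ge1/\sqrt2$ and $2C_1\gamma\lambda\le2C_1\Theta+|\lambda-\rho_j^2|/5$. It follows that $|\rho_j^2-\lambda|\le C\Theta$, and hence $\gamma\lambda\le C\Theta$. Taking $l=k$ then gives $\beta|\rho_k^2-\lambda|\le C\Theta$. Since $\beta\le1$, the two bounds imply $\beta h\le C\Theta$. As $\beta h>0$, this contradicts (18) for large $K$, and the claim follows.

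By the claim, $U_k$ stays ancestral throughout Step 2. It omits $k$, so it contains no descendant of $k$. Therefore $U_k=\mathrm{nd}_k$, and $V_j$ is exactly the set of ancestors of $j$.

*Recovery of the parents.* We now have $\bar v_j\le\hat v_{j^*}$. If $S\subseteq U_j$ satisfies (6), Lemma 3(ii) gives $v_{(j,S)}-1\le7C_1\gamma^2$. This is less than $d$, because $d\ge K^2\gamma^2$. Thus every such $S$ contains $\mathrm{pa}_j$, and $\widehat{\mathrm{pa}}_j=\mathrm{pa}_j$. □

*Proof of Theorem 3.* (i) Let $P^0$ have the disjoint edges $2i-1\to2i$ for $i\le\lfloor p/2\rfloor$, each of weight $\beta$. Take $\theta=1$ and $B=(\mathrm{Diag}(\rho_1,\dots,\rho_p),0)$, with $\rho_j^2=1/4$ for odd $j$ and $\rho_j^2=1/4+2\delta$ for even $j$. Assumptions A and B(ii) hold with $\nu=1/2$.

Put $L=\frac12\log p$. Every edge has $g\le h=2\delta$, so $N_{jk}(L)\ge n^*/8$. For small $c$ and $\beta_0$, Lemma 2 gives, for the $i$th edge, a mixture of reversals with $\mathbb E^0\bar\ell_i^2\le2\sqrt p$.

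These alternatives belong to $\mathcal M(q,s;\beta,\delta,\kappa)$. Their graphs consist of disjoint edges of weight $\beta$, and their intervention matrices have at most $s$ nonzero entries per row. For small $\beta_0$, the squared norms of the two rotated rows differ by

$$2\delta(1-\beta^2)/(1+\beta^2)\ge\delta.$$

Repair (a) does not decrease this difference, and repair (b) preserves it.

Given the observations of $X$, different pairs of nodes are independent under $P^0$. Each $\bar\ell_i$ depends only on $X$ and the $i$th pair, and has conditional mean one. Hence $\mathbb E^0\bar\ell_i\bar\ell_{i'}=1$ for $i\ne i'$. The average $\bar\ell$ of the $\bar\ell_i$ therefore satisfies

$$
\mathbb E^0(\bar\ell-1)^2\le2\sqrt p/\lfloor p/2\rfloor\le6/\sqrt p .
$$

The total variation distance between $P^0$ and this mixture is at most $(\sqrt6/2)p^{-1/4}$. No component of the mixture has graph $E^0$. So the error probabilities under $P^0$ and under the mixture sum to at least $1-(\sqrt6/2)p^{-1/4}$, which proves (i).

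(ii) If $S\subseteq\mathrm{nd}_j$ and $k\in\mathrm{pa}_j\setminus S$, then

$$
v_{(j,S)}-\theta=\mathrm{Var}\Big(\sum_lA_{jl}Y_l\,\Big|\,Y_S\Big)\ge A_{jk}^2\,\mathrm{Var}(Y_k\mid Y_l,\ l\ne k)=A_{jk}^2/\Omega_{kk}.
$$

Hence $d\ge\beta^2/\kappa$. Every edge also has $|\rho_j-\rho_k|\ge\delta/2$. For $L=(q+1)\log p$, we have $\psi(L)\le(q+1)\psi(\log p)$. Since $n^*\ge\beta^{-2}\log p$, it follows that $N(L)\le Cq\kappa n^*$, and Theorem 2 applies. □

*Proof of Theorem 4.* (i) After a rotation, $X=(X_1,X_2)$, where $X_2\in\mathbb R^{W-p}$ is standard normal and independent of $(Y,X_1)$. Draw one $p\times(W-p)$ standard Gaussian matrix $F$, independent of the data. For $\zeta>0$, define an invertible map by

$$GX=(\zeta X_1+FX_2,\ X_2).$$

The observed data matrices are $(\mathbf Y,\ \zeta\mathbf X_1+\mathbf X_2F^\top,\ \mathbf X_2)$.

Since $n\le W-p$, the matrix $\mathbf X_2$ has rank $n$ almost surely. Given $(\mathbf Y,\mathbf X)$, the matrix $\mathbf X_2F^\top$ therefore has a density on $\mathbb R^{n\times p}$. Translation is continuous in $L^1$. By dominated convergence, the law of the data converges in total variation, as $\zeta\to0$, to that of $(\mathbf Y,\mathbf X_2F^\top,\mathbf X_2)$.

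In this limit the covariates are independent of $\mathbf Y$, and their law does not depend on the model. Let $\tilde E$ simulate them and apply $\hat E$. Then $P(\tilde E\in\mathcal E)$ is a limit of averages of $P_G(\hat E\in\mathcal E)$, which proves (i).

(ii) If $n\le2cN(L)$, apply Theorem 1. Otherwise some unmediated edge has $n\le cL/A_{jk}^4$, and $n\le2cW\le W-p$ for $c\le1/4$. By (i), the estimator $\tilde E$ is $1/2$-honest on $\mathcal M(q,W)$. Apply Theorem 1 to the model $(A,0,\theta I)$, which gives $Y$ the same law as $P^0$ and has $N_{jk}(L)=L/A_{jk}^4$. We obtain $P^0(\tilde E\ne E^0)\ge e^{-L}/8$, and (i) transfers this bound to $\hat E$.

(iii) If $m<2W$, omit test (5). If $m\ge2W$, take $J=\{1,\dots,W\}$ and replace $x$ and $y$ by $\hat\Sigma^{-1/2}x$ and $\hat\Sigma^{-1/2}y$, where

$$\hat\Sigma=\mathbf X^{(1)\top}\mathbf X^{(1)}/(m-W+1).$$

The resulting $\hat Q_{ab}$ and $H_{ab}$ do not depend on $G$, so we may take $G=I$.

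For $s=W$ we have $\sqrt{WL}\le2\psi(L)+L$. Hence (15) holds for this $J$, and Lemma 3 holds before the replacement. For fixed $z\ne0$, the ratio $\|z\|^2/(z^\top\hat\Sigma^{-1}z)$ is distributed as $\chi^2_{m-W+1}/(m-W+1)$ [13, Theorem 3.2.12]. It is therefore within $C\gamma$ of one, except with probability $e^{-20L}$.

Apply this to $x$, $y$ and $x/\|x\|\pm y/\|y\|$, which are independent of fold 1. The replacement changes $H_{ab}$ by at most a factor of two. By polarization, it changes $\hat Q_{ab}$ by at most $C\gamma\|x\|\|y\|$. This is at most $C\gamma H_{ab}$, because $\|x\|\le C$ by (13). Thus Lemma 3 remains true with larger universal constants.

The proof of Theorem 2 now applies. Omitting (5) does not affect honesty. In the recovery of the order, (5) is used only after the second entry of (7) has been shown to attain the minimum. That entry now exceeds $W$, so $m\ge K^2W\ge2W$ and the test has been performed. □
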